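# Global linear convergence without definiteness for nonlinear systems with a nearly constant skew part

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a system $F(x)=0$ in $\mathbb R^n$ whose Jacobians are continuous, have singular values in $[\mu,L]$, and have a constant skew-symmetric part. They may be indefinite and nonsymmetric. We give an iteration that uses only values of $F$ and products with the skew part. From any starting point it reduces the residual by a factor $\varepsilon$ in $O(L(\mu+\omega)\mu^{-2}\log(1/\varepsilon))$ steps, where $\omega\le 2L$ bounds the difference of any two Jacobians. The bound does not involve the dimension, the initial residual or a modulus of continuity of the Jacobian. It persists under small variations of the skew part, and it extends to Lipschitz operators in Hilbert space under a nonlinear inf-sup condition. In the Hilbert space class, which includes non-injective operators, the resulting order $(L/\mu)^2\log(1/\varepsilon)$ is optimal for deterministic methods.

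*Mathematics Subject Classification (2020):* 65H10; 65J15; 65Y20

## 1. Introduction

We consider the equation
$$F(x)=0,$$
where $F$ maps a real Hilbert space $H$, for example $\mathbb R^n$, into itself. The inner product and norm are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. Suppose that the singular values of all Jacobians lie in $[\mu,L]$, and put $\kappa=L/\mu$.

For a linear system nothing more is needed. Conjugate gradients on the normal equations reduce the residual by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, whether the matrix is definite or not, and this order is optimal [11].

The nonlinear theory has two branches, both present in the work of Axelsson and Chronopoulos [2]. If the symmetric parts of the Jacobians are uniformly positive definite, their nonlinear generalized conjugate gradient method (NGCG) converges globally. In this case a rate depending only on the monotonicity and Lipschitz constants goes back to Zarantonello [17]. If the Jacobians are only uniformly nonsingular, they combine NGCG with Newton's method. The guaranteed rate then deteriorates with the initial residual and with the Hölder constant of the Jacobian.

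Later estimates have the same feature. Let $M$ be a Lipschitz constant of $F'$, and let $h=M\|F(x^0)\|/\mu^2$. The Gauss–Newton method of Nesterov [12] and the damped Newton method of Polyak and Tremba [14] have an initial phase of $O(h)$ steps. The bound for gradient descent on $\|F\|^2$, studied for saddle point problems in [1], also contains $M$. Results for indefinite problems that avoid $M$, such as [5] and [7], assume a weakened form of monotonicity.

The purpose of this article is to show that definiteness and smoothness of the Jacobian can be dropped together. Only the *variation of the skew part* $F'-F'^{\mathrm T}$ has to be restricted. The skew part is constant for
$$F(x)=Bx+\nabla\varphi(x)-b,$$
with any linear operator $B$ and any potential $\varphi$. This form covers critical point problems, including nonconvex-nonconcave saddle point problems, and semilinear convection-diffusion-reaction equations. For uniformly nonsingular systems of this form we obtain the bound
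$$O\Big(\kappa\,\big(1+\tfrac{\omega}{\mu}\big)\log\tfrac1\varepsilon\Big),\qquad \omega=\sup_{x,y}\|F'(x)-F'(y)\|\le 2L,$$
on the number of evaluations. It has the order of the linear theory when $\omega=O(\mu)$, and it is never worse than $O(\kappa^2\log(1/\varepsilon))$. We know of no earlier bound for this class that depends on $\kappa$ and $\varepsilon$ alone.

The obstacle is that the gradient $F'^{\mathrm T}F$ of $\frac12\|F\|^2$ is as rough as the Jacobian. For symmetric systems, Li and Fukushima [10] replace this gradient by a difference quotient with a small increment, whose accuracy again depends on the continuity of $F'$. We instead change the merit function, and integrate $F$ along a segment $[x-v,x+v]$. The derivative of this integral with respect to $x$ is exactly a divided difference of a transposed operator. It is therefore both Lipschitz continuous and bounded away from zero in proportion to $\|v\|$.

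In Sect. 2 we derive the method and prove the main theorem. Sect. 3 treats preconditioning and the combination with NGCG. In Sect. 4 we allow any uniformly continuous skew part, at the price of a term that depends on its modulus of continuity. In Sect. 5 we prove that the factor $\kappa^2$ is necessary in the Hilbert space class of Sect. 2.

## 2. The two-point iteration

Let $S$ be a bounded skew-adjoint operator on $H$, which plays the role of $F'-F'^{\mathrm T}$. We call
$$F^\dagger(x)=F(x)-Sx$$
the transposed operator. Our standard assumptions are that, for all $x,y,u\in H$ and every triangle $\Delta\subset H$,
$$
\begin{aligned}
&\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|F^\dagger(x)-F^\dagger(y)\|\le L\|x-y\|, &&(a)\\
&\|F^\dagger(x)-F^\dagger(y)\|\ge\mu\|x-y\|, &&(b)\\
&\|F(x+u)-F(x)-F(y+u)+F(y)\|\le\omega\|u\|, &&(c)\\
&\Big|\oint_{\partial\Delta}\big(F(x)-\tfrac12Sx,\,dx\big)\Big|\le\delta\,\mathrm{area}(\Delta), &&(d)
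\end{aligned}
\tag{1}
$$
where $0\le\delta<\mu$. No differentiability is assumed. By (a) we have $\|S\|\le2L$, and (c) always holds with $\omega=2L$. We therefore take $\omega\le2L$.

*Remark.* Let $F=B+\nabla\varphi-b$, with $B$ bounded and $\nabla\varphi$ Lipschitz, and let $S=B-B^*$. Then $F-\frac12S$ is a gradient, so $\delta=0$, and $F^\dagger=B^*+\nabla\varphi-b$. The only real hypothesis is (1)(b). For $\varphi=0$ it is the inf-sup condition which characterizes surjectivity of $B$ (cf. [3]).

In $\mathbb R^n$ the assumptions can be read off from the Jacobians. We use the following classical fact, due to John [8] and, for $R=\infty$, to Hadamard.

**Lemma 2.1.** *Let $G$ be a $C^1$ map from the open ball $B(x,R)\subset\mathbb R^n$, $R\le\infty$, into $\mathbb R^n$, and let the singular values of $G'$ lie in $[\mu,L]$. Then $\|G(y)-G(y')\|\ge\mu\|y-y'\|$ for $y,y'\in B(x,\mu R/L)$.*

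*Proof.* Every segment of length less than $\mu R$ starting at $G(x)$ lifts to a curve of length less than $R$ starting at $x$. The lifts define a $C^1$ right inverse $\Gamma$ of $G$ on $B(G(x),\mu R)$, with $\|\Gamma'\|\le1/\mu$. The image of $B(x,\mu R/L)$ lies in this ball. The set of $y\in B(x,\mu R/L)$ with $\Gamma(G(y))=y$ is nonempty, open and relatively closed, so it is the whole ball. □

**Lemma 2.2.** *Let $F\in C^1(\mathbb R^n,\mathbb R^n)$. Suppose that the singular values of $F'$ lie in $[\mu_0,L_0]$ and that $\|F'-F'^{\mathrm T}-S\|\le\delta<\mu_0/2$ everywhere. Then (1) holds with*
$$\mu=\mu_0-\delta,\qquad L=L_0+\delta,\qquad \omega=\sup_{x,y}\|F'(x)-F'(y)\|.$$
*If $S=0$, it suffices that $\delta<\mu_0$, and one may take $\mu=\mu_0$, $L=L_0$.*

*Proof.* The Jacobian of $F^\dagger$ differs from $F'^{\mathrm T}$ by at most $\delta$, and it equals $F'$ if $S=0$. This gives (a), and (b) follows from Lemma 2.1. Part (c) follows by integration and (d) by Stokes' theorem. □

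*Example.* Identify $\mathbb R^2$ with $\mathbb C$, and let $m(z)=|z|^{i/10}$. The gradient of $\frac12\mathrm{Re}(z^2m(z))$ is
$$F(z)=\overline{zm}+\tfrac{i}{40}\big(z^2m/\bar z-\overline{zm}\big),\qquad F(0)=0.$$
The first term and its inverse have Lipschitz constant at most $1.1$, and the second term has Lipschitz constant at most $0.105$. Hence (1) holds with $S=0$, $\delta=0$, $\mu=0.8$ and $L=1.25$. However, $F(\lambda z)=-\lambda F(z)$ for $\lambda=e^{10\pi}$. Thus no linear left or right preconditioning makes this well-conditioned operator strongly monotone.

**Method description.** The iteration carries an approximation $x$ and an increment $v$, and it evaluates $F$ at the two points $x\pm v$.

(i) *Parameters.* We put
$$\theta=1-\frac\delta\mu,\qquad \gamma=\frac{8(\omega+\mu)}{\theta},\qquad \Lambda=2L+\gamma,\qquad s=\frac{\theta}{16\Lambda}.$$

(ii) *Vectors.* For $Z=(x,v)\in H\times H$ we define
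$$p=\frac{F(x+v)+F(x-v)}2,\qquad q=\frac{F^\dagger(x+v)-F^\dagger(x-v)}2,\qquad r=p-\gamma v .$$

> **Algorithm 2.1** (Two-point iteration)
>
> Choose $x^0$ and set $v^0=0$.
>
> **For** $k=0,1,\ldots$ **do**
>
> 1. $\tilde x=x^k-s\,q(x^k,v^k),\qquad \tilde v=v^k+s\,r(x^k,v^k)$
> 2. $x^{k+1}=x^k-s\,q(\tilde x,\tilde v),\qquad v^{k+1}=v^k+s\,r(\tilde x,\tilde v)$
>
> **EndFor**

One step costs four evaluations of $F$ and two products with $S$. It is an extragradient step [9] for the field $T(Z)=(q,-r)$. For linear $F$, the flow $\dot Z=-T(Z)$ is the heavy ball equation [13] for the normal equations. For nonlinear $F$ the field $T$ need not be monotone. We compensate for this with the potential
$$P(x,v)=\frac12\int_{-1}^1\big(F(x+tv),v\big)\,dt-\frac\gamma2\|v\|^2 .$$
Assumption (1)(b) will be used only through the inequality
$$\|q\|\ge\mu\|v\|. \tag{2}$$

**Lemma 2.3.** *Let $Z=(x,v)$, $Z'=Z+(d,w)$ and $\zeta=\|Z'-Z\|$. With $q$ and $r$ evaluated at $Z$,*
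$$\|T(Z')-T(Z)\|\le\Lambda\zeta, \tag{3}$$
$$\big(T(Z')-T(Z),Z'-Z\big)\ge\gamma\|w\|^2-(\omega+\delta/2)\zeta^2, \tag{4}$$
$$P(Z')-P(Z)\le(q,d)+(r,w)+\delta\|v\|\zeta+\Lambda\zeta^2. \tag{5}$$

*Proof.* The points $x_+=x+v$ and $x_-=x-v$ move by $a=d+w$ and $b=d-w$ respectively. We have $\|a\|^2+\|b\|^2=2\zeta^2$, so $\|a\|+\|b\|\le2\zeta$ and $\|a\|\|b\|\le\zeta^2$. By (1)(a), each of $p$ and $q$ changes by at most $L\zeta$. This proves (3).

Let $D_+=F(x_++a)-F(x_+)$ and $D_-=F(x_-+b)-F(x_-)$. Since $(Sa,b)=2(Sw,d)$, the left side of (4) equals
$$\gamma\|w\|^2+\tfrac12\big[(D_+,b)-(D_-,a)-(Sa,b)\big].$$
Put $G=F-\frac12S$. The circulation of $G$ around the parallelogram with vertex $x$ and sides $a,b$ is
$$\int_0^1\big(F(x+tb+a)-F(x+tb),b\big)dt-\int_0^1\big(F(x+ta+b)-F(x+ta),a\big)dt-(Sa,b).$$
By (1)(d) its modulus is at most $\delta\|a\|\|b\|$. By (1)(c) it differs from the expression in square brackets by at most $2\omega\|a\|\|b\|$. This proves (4).

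To prove (5), write $I[y,y']$ for the line integral of $G$ along the segment from $y$ to $y'$. Then
$$P(Z)=\tfrac12I[x_-,x_+]+\tfrac12(Sx,v)-\tfrac\gamma2\|v\|^2 .$$
The closed polygon $x_-,\ x_+,\ x_++a,\ x_-+b$ bounds two triangles. Their total area is at most
$$\|v\|\|a\|+\|v+w\|\|b\|\le2\|v\|\zeta+2\zeta^2 .$$
Also $|I[y,y+u]-(G(y),u)|\le L\|u\|^2/2$ for all $y,u$, because $(Su,u)=0$. Hence (1)(d) gives
$$I[x_-+b,x_++a]-I[x_-,x_+]\le(G(x_+),a)-(G(x_-),b)+L\zeta^2+2\delta(\|v\|\zeta+\zeta^2).$$
From the definitions,
$$\tfrac12\big[(G(x_+),a)-(G(x_-),b)+(Sd,v)+(Sx,w)\big]=(q,d)+(p,w).$$
The remaining terms of $P(Z')-P(Z)$ are $\frac12(Sd,w)\le L\zeta^2/2$ and $-\gamma(v,w)-\frac\gamma2\|w\|^2$. Adding them and using $L+\delta\le\Lambda$, we obtain (5). □

We next show that the energy
$$E(Z)=\|T(Z)\|^2+\gamma P(Z)$$
controls the residual.

**Lemma 2.4.** *We have $E(x,0)=\|F(x)\|^2$, and for every $Z=(x,v)$,*
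$$\|q\|^2+\tfrac7{16}\big(\|p\|^2+\|r\|^2\big)\le E\le\tfrac43(\gamma/\mu)^2\|T\|^2, \tag{6}$$
$$\|F(x)\|\le2\sqrt E,\qquad \gamma\|v\|\le3\sqrt E. \tag{7}$$

*Proof.* The first statement is immediate. For $0\le t\le1$, assumption (1)(c) gives
$$\|F(x+tv)+F(x-tv)-2p\|\le\omega(1-t)\|v\|. \tag{8}$$
Therefore $P=(p,v)-\frac\gamma2\|v\|^2+e$ with $|e|\le\omega\|v\|^2/4$. Since $\gamma v=p-r$ and $\omega\le\gamma/8$,
$$E=\|q\|^2+\tfrac12\big(\|p\|^2+\|r\|^2\big)+\gamma e,\qquad \gamma|e|\le\frac{\gamma^2\|v\|^2}{32}\le\frac{\|p\|^2+\|r\|^2}{16}.$$
This gives the lower bound in (6). Using $\|p\|^2\le2\|r\|^2+2\gamma^2\|v\|^2$, it also gives
$$E\le\|q\|^2+\tfrac32\|r\|^2+\tfrac{33}{32}\gamma^2\|v\|^2 .$$
The upper bound follows from (2) and $\gamma\ge8\mu$.

The lower bound in (6) yields $\|p\|^2\le16E/7$ and $\gamma^2\|v\|^2\le32E/7$. By (8) with $t=0$, we have $\|F(x)\|\le\|p\|+\gamma\|v\|/16$. This proves (7). □

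The following theorem is the main result.

**Theorem 2.1.** *Let the standard assumptions (1) hold. For every $x^0\in H$, the iterates of Algorithm 2.1 converge to a zero $x^*$ of $F$, and*
$$\|F(x^k)\|\le2(1-\sigma)^{k/2}\|F(x^0)\|,\qquad \|x^k-x^*\|\le\frac{5}{\mu-\delta}(1-\sigma)^{k/2}\|F(x^0)\|,$$
*where $\sigma=\theta^2\mu^2/(64\gamma\Lambda)$. In particular, for $0<\varepsilon\le1/2$, the residual is reduced by the factor $\varepsilon$ after*
$$O\Big(\theta^{-4}\,\frac{L(\mu+\omega)}{\mu^2}\,\log\frac1\varepsilon\Big)$$
*evaluations of $F$ and $S$, with an absolute implied constant.*

*Proof.* Let $Z=(x^k,v^k)$ and $T=T(Z)$. Put
$$\tilde T=(\tilde q,-\tilde r)=T(Z-sT),\qquad Z'=Z-s\tilde T,\qquad T'=T(Z').$$
Write $g=\|\tilde T\|$ and $\eta=s\Lambda=\theta/16$. By (3),
$$\|\tilde T-T\|\le\eta\|T\|,\qquad \|T'-\tilde T\|\le\eta\|\tilde T-T\|,\qquad \|T\|\le\frac g{1-\eta}.$$
We apply Lemma 2.3 with $d=-s\tilde q$, $w=s\tilde r$ and $\zeta=sg$.

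As in the analysis of the monotone case [6], we start from the identity
$$\|T'\|^2-\|T\|^2=2(T'-T,\tilde T)+\|T'-\tilde T\|^2-\|T-\tilde T\|^2 .$$
The last two terms have a nonpositive sum. Hence (4) gives
$$\|T'\|^2-\|T\|^2\le s(2\omega+\delta)g^2-2s\gamma\|\tilde r\|^2. \tag{9}$$

By (2), $\delta\|v^k\|\le(1-\theta)\|T\|$. Thus (5) gives
$$
\begin{aligned}
P(Z')-P(Z)&\le s\big(\|\tilde r\|^2-\|\tilde q\|^2\big)+sg\,(\eta+1-\theta)\|T\|+\eta sg^2\\
&\le s\big(\|\tilde r\|^2-\|\tilde q\|^2\big)+(1-\theta+4\eta)sg^2 .
\end{aligned}
\tag{10}
$$
Add $\gamma$ times (10) to (9), and use $4\eta=\theta/4$ and $2\omega+\delta\le\theta\gamma/4$. With $E_k=E(x^k,v^k)$, the result is
$$E_k-E_{k+1}\ge\tfrac12\theta\gamma sg^2. \tag{11}$$

By (6), $g\ge\frac{15}{16}\|T\|\ge\frac45(\mu/\gamma)\sqrt{E_k}$. Substituting this for both factors $g$ in (11), we obtain
$$E_{k+1}\le\Big(1-\frac{\theta s\mu^2}{4\gamma}\Big)E_k=(1-\sigma)E_k .$$
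The residual estimate now follows from Lemma 2.4.

Substituting for only one factor $g$, we get $E_k-E_{k+1}\ge\frac25\theta\mu\|Z'-Z\|\sqrt{E_k}$. The left side is at most $2\sqrt{E_k}(\sqrt{E_k}-\sqrt{E_{k+1}})$, and $\theta\mu=\mu-\delta$. Therefore
$$\|Z'-Z\|\le\frac5{\mu-\delta}\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big). \tag{12}$$
This also holds when $E_k=0$, since then $T=0$. Summation shows that the iterates form a Cauchy sequence and gives the error estimate. The limit is a zero by continuity. The evaluation count follows from $\Lambda\le26L/\theta$. □

*Remarks.*

1. Existence of a solution is part of the conclusion. Applied to $F-y$, the theorem shows that $F$ is onto, so it is a nonlinear form of the inf-sup theorem. The solution is unique if $S=0$, and also in the setting of Lemma 2.2.

2. The condition $\delta<\mu$ is sharp. Let $F$ be a nonzero constant on $\mathbb R^2$, and let $S$ be rotation by a right angle. Then (1)(a)–(d) hold with $\mu=L=\delta=1$, but there is no zero.

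3. In the setting of Lemma 2.2 with $\delta=0$, suppose that $F'$ has Lipschitz constant $M$. Newton's method converges quadratically once $M\|F(x)\|\le\mu^2$. Algorithm 2.1 reaches this region in $O(\kappa^2\log(2+h))$ evaluations. For fixed $\kappa$, this replaces the linear dependence on $h$ in [12] and [14] by a logarithmic one.

## 3. Preconditioning

Let $A$ be a symmetric positive definite matrix. The split preconditioned operator $y\mapsto A^{-1/2}F(A^{-1/2}y)$ has a constant skew part whenever $F$ has one. In the original variables, Algorithm 2.1 for this operator is obtained by replacing $p$ and $q$ by $A^{-1}p$ and $A^{-1}q$. Lemma 2.2 and Theorem 2.1 give the following result.

**Corollary 3.1.** *Let $F\in C^1(\mathbb R^n,\mathbb R^n)$, let $F'-F'^{\mathrm T}$ be constant, and let the singular values of $A^{-1/2}F'(x)A^{-1/2}$ lie in $[\mu,L]$ for all $x$. From any initial approximation, the preconditioned iteration reduces $\|A^{-1/2}F\|$ by a factor $\varepsilon\le1/2$ in $O((L/\mu)^2\log(1/\varepsilon))$ steps.*

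Consider for example a conforming Galerkin discretization, in a subspace of $H^1(\Omega)$, of
$$b(u,w)+\int_\Omega\nabla\Phi(u,\nabla u)\cdot(w,\nabla w)=\ell(w).$$
Here $b$ is any bounded bilinear form, and $\Phi\in C^2$ has a bounded Hessian but need not be convex. Let $A$ be the Gram matrix of the $H^1$ inner product. Then $L$ is independent of the mesh. If the linearized discrete problems satisfy an inf-sup condition uniformly in the mesh and in the point of linearization, the number of steps is independent of the mesh and of the initial approximation. No estimate of third derivatives of $\Phi$ is needed.

Algorithm 2.1 can also serve as a variable nonlinear preconditioner for NGCG. We call $\lceil3/\sigma\rceil$ steps, started at $(x,0)$, a *cycle*. Under (1), its output $x'$ satisfies $\|F(x')\|\le\frac12\|F(x)\|$. Use $x'-x$ in place of the approximate Newton direction of [2, Sect. 4]. The affine space over which the residual is minimized then contains $x'$. Every outer step therefore at least halves the residual, for any number of retained directions, provided that the accepted point is no worse than $x'$.

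## 4. Jacobians with a variable skew part

We now let $F\in C^1(\mathbb R^n,\mathbb R^n)$, put $W=F'-F'^{\mathrm T}$, and assume the following.

(i) The singular values of $F'(x)$ lie in $[\mu_0,L_0]$ for all $x$.

(ii) There is an $R>0$ such that $\|W(x)-W(y)\|\le\mu_0/4$ whenever $\|x-y\|\le R$.

If $W$ is Hölder continuous with exponent $\alpha$ and constant $M_W$, we may take $R=(\mu_0/4M_W)^{1/\alpha}$. Thus the kind of continuity imposed on the whole Jacobian in [2, Sect. 4] is required here only of its skew part.

We use the parameters
$$\delta=\mu_0/4,\quad \mu=3\mu_0/4,\quad L=L_0+\mu_0/4,\quad \omega=2L,\quad \rho_0=\mu_0R/32 .$$
Given $\bar x$ with $F(\bar x)\ne0$, set
$$\rho=\min\{\rho_0,\|F(\bar x)\|\},\qquad y=\Big(1-\frac{\rho}{\|F(\bar x)\|}\Big)F(\bar x).$$
Perform one cycle for $F-y$, starting from $\bar x$, with $S=W(\bar x)$. Replace $\bar x$ by the output and repeat. The Jacobian enters only through products with $W(\bar x)$.

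We verify that the analysis of Sect. 2 applies to each cycle. On $B(\bar x,R)$, conditions (1)(a), (c) and (d) hold, and the singular values of $(F^\dagger)'$ lie in $[\mu,L]$. Suppose that the estimates in the proof of Theorem 2.1 hold for the steps before step $k$. Then $E_k\le E_0=\rho^2$, and (12) gives
$$\|(x^k,v^k)-(\bar x,0)\|\le10\rho/\mu_0 .$$
By (6) and (3), both increments in step $k$ have norm at most $2s\rho\le\rho/(16\mu_0)$. All points, segments and triangles used in this step therefore lie within distance $16\rho/\mu_0\le R/2$ of $\bar x$.

Moreover, (7) and $\gamma\ge16L$ give
$$\|v^k\|\le3\rho/\gamma<\mu R/(2L).$$
Lemma 2.1, applied to $F^\dagger$ on $B(x^k,R/2)$, now gives (2) at $(x^k,v^k)$. Hence the estimates hold for step $k$ as well.

By induction, the output $x'$ satisfies $\|F(x')-y\|\le\rho/2$. Consequently
$$\|F(x')\|\le\|F(\bar x)\|-\tfrac12\min\{\rho_0,\|F(\bar x)\|\}.$$
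There are at most $2\|F(x^0)\|/\rho_0$ cycles with $\|F(\bar x)\|>\rho_0$, and each later cycle halves the residual. We have proved the following.

**Theorem 4.1.** *Let (i) and (ii) hold, and let $0<\varepsilon<1$. From any $x^0$, the method above finds a point with $\|F(x)\|\le\varepsilon\|F(x^0)\|$ in at most*
$$\frac{64\|F(x^0)\|}{\mu_0R}+\Big\lceil\log_2\frac1\varepsilon\Big\rceil$$
*cycles. Each cycle uses $O((L_0/\mu_0)^2)$ evaluations of $F$ and products with the skew part of one Jacobian.* □

## 5. A lower bound

For $\delta=0$ and $\omega=O(\mu)$, Theorem 2.1 has the optimal order of the linear theory. We now show that its order is also optimal at the other end, where $\omega$ is comparable with $L$.

A *deterministic method* chooses points $z_0,z_1,\ldots$ in $\ell^2$. At $z_k$ it receives $F(z_k)$ and $Sz_k$. Each point may depend arbitrarily on the earlier answers and on the constants in (1).

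The function $U$ below is a variant of the chain function of Carmon, Duchi, Hinder and Sidford [4], and the final rotation argument is standard (see [4] and [11]). Related chains give lower bounds under the Polyak–Łojasiewicz inequality [16] and for methods of Gauss–Newton type [15]. Here we must also produce a gradient with a global Lipschitz constant and the expansion property (1)(b). We do so by integrating the chain over all scales.

**Lemma 5.1.** *There is an absolute constant $C\ge1$ such that for every $N\ge2$ there is a $C^1$ function $f(t,x)$ on $\mathbb R\times\mathbb R^N$ with the following properties.*

*(a) $\nabla f$ has Lipschitz constant at most $K=C\sqrt N$.*

*(b) $\partial_tf(0,x)=x_N$ and $\nabla_xf(0,x)=0$.*

*(c) If $i\ge2$ and $x_{i-1}=x_i=0$, then $\partial_{x_i}f(t,x)=0$.*

*(d) $\|\nabla_xf(t,x)-\nabla_xf(t',x)\|\ge|t-t'|/4$.*

*Proof.* Fix smooth, nonnegative, nondecreasing functions $\alpha$ and $\beta$ such that

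- $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$;
- $\beta'=1$ on $[-4,4]$ and $\beta'=0$ outside $[-5,5]$.

Define
$$U(\xi)=\beta(\xi_1)+\sum_{i=2}^N\big[\alpha(\xi_{i-1})\beta(\xi_i)-\alpha(-\xi_{i-1})\beta(-\xi_i)\big]+\xi_N\alpha(|\xi_N|).$$
Every summand is nondecreasing in every variable. With $\nu=N^{-1/2}$, put
$$u(\tau,x)=\nu|\tau|\,U\Big(\frac{x}{\nu|\tau|}\Big)\quad(\tau\ne0),\qquad u(0,x)=x_N,\qquad f(t,x)=\int_0^tu(\tau,x)\,d\tau .$$

The function $U_0=U-\xi_N$ is $O(N)$. Its partial derivatives are $O(1)$, and $\partial_iU_0=0$ when $|\xi_i|>5$. Hence $u$ is continuous, and for $\tau\neq0$ and $\xi=x/(\nu|\tau|)$,
$$|\partial_\tau u|=\nu|U_0-(\xi,\nabla U_0)|=O(\sqrt N),\qquad \|\nabla_xu\|=\|\nabla U\|=O(\sqrt N).$$
Thus $\partial_tf=u$ has Lipschitz constant $O(\sqrt N)$. The same bound holds in the variable $t$ for
$$\nabla_xf(t,x)=\int_0^t\nabla U\Big(\frac x{\nu|\tau|}\Big)d\tau. \tag{13}$$

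It remains to bound the dependence of (13) on $x$. The Hessian of $U$ is tridiagonal. Each entry is a sum of a bounded number of bounded terms, and each term vanishes unless one specified coordinate satisfies $1\le|\xi_l|\le5$. Remove a neighbourhood of $\tau=0$ from the integral (13), and differentiate with respect to $x$. Each such term contributes at most a constant times
$$\int_{\{\tau>0:\ 1\le|x_l|/(\nu\tau)\le5\}}\frac{d\tau}{\nu\tau}\le\frac{\log5}\nu .$$
The truncated integrals therefore have Lipschitz constant $O(\sqrt N)$ in $x$, uniformly in the truncation. Passing to the limit proves (a).

Property (b) is immediate. Property (c) follows from (13), because $\partial_iU=0$ when $\xi_{i-1}=\xi_i=0$.

For (d), let $t'<t$ and $\bar t=\max\{|t|,|t'|\}$. The interval $[t',t]$ contains an interval $I$ of length at least $(t-t')/4$ on which $\bar t/2\le|\tau|\le\bar t$. Let $i$ be the first index with $|x_i|\le2\nu\bar t$. For $\tau\in I$ we have $|\xi_i|\le4$ and, if $i>1$, also $|\xi_{i-1}|>2$. Hence $\partial_iU\ge1$ on $I$. If there is no such index, then $|\xi_N|>2$ and $\partial_NU\ge1$ on $I$. All partial derivatives of $U$ are nonnegative, so (d) follows from (13). □

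**Theorem 5.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/8$. For every deterministic method there are $F$ and $S$ on $\ell^2$, satisfying (1) with $\delta=0$ and $L/\mu\le\kappa$, such that*
$$\|F(z_k)\|>\varepsilon\|F(0)\|\qquad\text{for all }k\le c\,\kappa^2\log(1/\varepsilon).$$

*Proof.* Take $f$ and $K$ from Lemma 5.1, with $N=\lfloor(\kappa/75C)^2\rfloor$, and let $J=\lfloor\log_8(1/\varepsilon)\rfloor\ge1$.

*The operator.* Let $H_0$ be the space of square summable sequences
$$z=(t^0,t^1,\ldots;\ x^0,x^1,\ldots),\qquad t^l\in\mathbb R^J,\quad x^l=(x^l_1,\ldots,x^l_J)\in(\mathbb R^N)^J .$$
Define $\varphi(z)=\sum_jf(t_j^0,x_j^0)$. Define $D:(\mathbb R^N)^J\to\mathbb R^J$ by $(Dx)_1=0$ and $(Dx)_j=-x_{j-1,N}/8$ for $j\ge2$. Let
$$
\begin{aligned}
Bz&=(Dx^0,Kt^0,Kt^1,\ldots;\ Kx^1,Kx^2,\ldots),\\
B^*z&=(Kt^1,Kt^2,\ldots;\ D^{\mathrm T}t^0,Kx^0,Kx^1,\ldots).
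\end{aligned}
$$
Put $F=B+\nabla\varphi-e$ and $S=B-B^*$, where $e$ is the unit vector of the coordinate $t^0_1$. Then $\|F(0)\|=1$, and (1)(a), (c), (d) hold with $L=3K$, $\omega=2K$ and $\delta=0$.

*The inf-sup condition.* Let $\Delta$ denote differences between two points, and put $\eta=\|\Delta F^\dagger\|$, where $F^\dagger=B^*+\nabla\varphi-e$. The components $x^l$, $l\ge1$, give
$$K\|(\Delta x^0,\Delta x^1,\ldots)\|\le\eta .$$
The component $x^0$, together with Lemma 5.1(a) and (d), gives
$$\eta\ge\tfrac14\|\Delta t^0\|-K\|\Delta x^0\|-\tfrac18\|\Delta t^0\|,$$
so $\|\Delta t^0\|\le16\eta$. Finally, the components $t^l$, $l\ge0$, give
$$K\|(\Delta t^1,\Delta t^2,\ldots)\|\le\eta+K\big(\|\Delta t^0\|+\|\Delta x^0\|\big)\le18K\eta .$$
Hence $\|\Delta z\|\le25\eta$. Thus (1)(b) holds with $\mu=1/25$, and $L/\mu=75K\le\kappa$.

*The residual.* Let $\rho=\|F(z)\|$. The component $t^1$ gives $K\|t^0\|\le\rho$. By Lemma 5.1(a) and (b), it follows that $|\partial_tf(t_j^0,x_j^0)-x^0_{j,N}|\le\rho$. The component $t^0$ then gives
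$$|x^0_{1,N}-1|\le2\rho,\qquad |x^0_{j,N}-x^0_{j-1,N}/8|\le2\rho\quad(j\ge2).$$
Therefore $|x^0_{J,N}-8^{1-J}|\le4\rho$, and
$$x^0_{J,N}=0\quad\Longrightarrow\quad\|F(z)\|\ge2\cdot8^{-J}>\varepsilon. \tag{14}$$

*The information gained in one step.* Number the coordinates
$$t^0_1,\ x^0_{1,1},\ldots,x^0_{1,N},\ t^0_2,\ x^0_{2,1},\ldots,x^0_{J,N}$$
consecutively from $1$ to $J(N+1)$. Give the corresponding coordinate with superscript $l$ that number plus $l$. Let $V_k$ be the span of the coordinates with number at most $k$. It is finite-dimensional, and $V_0=\{0\}$. Both $B$ and $B^*$ map $V_k$ into $V_{k+1}$. So does $\nabla\varphi$, by Lemma 5.1(b) and (c). Hence $F$ and $S$ map $V_k$ into $V_{k+1}$.

For a linear isometry $Q:H_0\to\ell^2$, the operators
$$\hat F(z)=QF(Q^*z)+(z-QQ^*z),\qquad \hat S=QSQ^*$$
satisfy (1) with the same constants. We construct $Q$ while the method runs. After $z_k$ has been chosen, map the basis vectors numbered $k+1$ to orthonormal vectors that are orthogonal to $z_0,\ldots,z_k$ and to $QV_k$. Since all later choices follow the same rule, $Q^*z_k\in V_k$. The answers at $z_k$ therefore depend only on the restriction of $Q$ to $V_{k+1}$, which has just been fixed. The construction is thus consistent.

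For $k<J(N+1)$, (14) gives $\|\hat F(z_k)\|\ge\|F(Q^*z_k)\|>\varepsilon$. Since $\|\hat F(0)\|=1$ and $J(N+1)$ is bounded below by a constant multiple of $\kappa^2\log(1/\varepsilon)$, the theorem follows. □

*Remark.* These operators are surjective but not injective, and the construction uses infinite dimension. Theorem 5.1 shows optimality under the hypotheses of Theorem 2.1. It does not determine the best power of $\kappa$ for the subclass of Lemma 2.2, or for $S=0$.

## 6. Conclusions

For nonlinear systems whose Jacobians have a constant or nearly constant skew part, uniform bounds on the singular values suffice for a global linear rate that is independent of the dimension and of the starting point. Neither definiteness nor a modulus of continuity of the Jacobian is needed. The two-point iteration attains the order $\kappa\log(1/\varepsilon)$ of the linear theory when the Jacobians vary by $O(\mu)$, and the order $\kappa^2\log(1/\varepsilon)$ in general. The latter is optimal for deterministic methods in the Hilbert space class (1). For arbitrary systems in $\mathbb R^n$ with such singular value bounds, only the continuity of the skew part enters the estimate.

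Two questions remain open. One is the best dimension-independent power of $\kappa$ for systems in $\mathbb R^n$ with a constant skew part, which lies between $1$ and $2$. The other is the optimal dependence on $\omega$ in the range $\mu\ll\omega\ll L$.
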